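# A Short Convergence Proof for the Hybrid Conjugate Gradient Method Combining the HS and FR Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Djordjevic's global convergence theorem for the HHSFR method. This method is a convex combination of the Hestenes-Stiefel and Fletcher-Reeves conjugate gradient methods, with Powell restarts and a strong Wolfe line search. For a continuously differentiable function with a bounded initial level set, we show that either a stationary point is reached or $\liminf\|g_k\|=0$. The proof needs neither the Zoutendijk condition nor a growth estimate for the search directions. It also removes the Lipschitz assumption on the gradient and extends the range of the curvature parameter from $\sigma<5/11$ to $\sigma<1$.

**Keywords**

Conjugate gradient method; Convex combination; Powell restart; Global convergence.

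**2010 Mathematics Subject Classification:** 90C30.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. The problem under study is

$$\min\{f(x): x\in\mathbb R^n\}. \tag{1.1}$$

A conjugate gradient method for (1.1) has the form

$$x_{k+1}=x_k+t_kd_k, \tag{1.2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.3}$$

with $g_k=g(x_k)$ and step sizes $t_k>0$. We use the Euclidean norm and write

$$s_k=x_{k+1}-x_k=t_kd_k,\qquad y_k=g_{k+1}-g_k.$$

The many choices of $\beta_k$ are reviewed in [8]. The two needed here are those of Hestenes and Stiefel (HS) [9] and of Fletcher and Reeves (FR) [5]:

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}. \tag{1.4}$$

For the FR method, Al-Baali [1] obtained sufficient descent and global convergence under the strong Wolfe conditions with curvature parameter $\sigma<1/2$. The HS method can fail to converge even with exact line searches, as Powell [13] showed.

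Djordjevic [4] combined the two parameters convexly, following an idea of Andrei [2], and added Powell's restart criterion [12]. The main theorem on the resulting HHSFR method [4, Theorem 4.1] assumes a bounded level set, a Lipschitz gradient near that set, and $\sigma<5/11$. It states that either some $g_k$ vanishes or $\liminf\|g_k\|=0$.

The argument in [4] first derives sufficient descent from separate results for HS and FR. It then bounds $|\beta_k|$ from above, $t_k$ from below and $\|d_k\|$ from above. Finally it quotes a general convergence criterion that rests on the Zoutendijk condition (see [3]). The lower bound on $t_k$ relies on a rejected backtracking step [4, (4.23)], which the strong Wolfe conditions do not supply.

The closest earlier argument to ours is that of Gilbert and Nocedal [6, Section 4]. It covers methods with $\beta_k\ge0$, sufficient descent and their Property (\*), and it applies to HHSFR under the Lipschitz assumption once these properties are checked. Starting from the Zoutendijk condition, it proves that the changes in $d_k/\|d_k\|$ are square summable. It then estimates products of the $\beta_k$ to find arbitrarily long blocks of iterations in which most steps are long. Together these facts contradict the boundedness of the level set. Hager and Zhang [7] use a variant of this scheme, and recent extensions still proceed through Property (\*) [10].

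We keep Gilbert and Nocedal's idea that long steps with $\beta_k\ge0$ cannot stay in a bounded set, but we need none of these intermediate results. If the gradients stay away from zero, the restart criterion forces *every* late step to be long. The squared distance from a fixed iterate then grows by at least a fixed amount at each step. The induction that shows this is modeled on the proof of Steihaug's theorem that linear conjugate gradient iterates move monotonically away from their starting point [14], [11, Theorem 7.3]. We have not seen it used for the present purpose.

## 2. Convex Combination

The hybrid parameter of [4] is

$$\beta_k^{hyb}=(1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{FR}, \tag{2.1}$$

where

$$\theta_k=\min\{1,\max\{0,\theta_k^{NT}\}\},\qquad \theta_k^{NT}=\frac{-s_k^Tg_{k+1}}{(\beta_k^{FR}-\beta_k^{HS})\,d_k^Ty_k}, \tag{2.2}$$

and $\theta_k=0$ if the denominator vanishes. The value $\theta_k^{NT}$ comes from matching $d_{k+1}$ to the Newton direction through the secant equation. It is formula (3.5) of [4] with numerator and denominator divided by $\|g_k\|^2$.

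The step size is any $t_k>0$ satisfying the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta t_kg_k^Td_k, \tag{2.3}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{2.4}$$

with fixed $0<\delta<\sigma<1$. Such a step exists whenever $g_k^Td_k<0$ and $f$ is bounded below [11, Lemma 3.1]. Condition (2.4) gives the standard inequality

$$d_k^Ty_k=g_{k+1}^Td_k-g_k^Td_k\ge-(1-\sigma)g_k^Td_k. \tag{2.5}$$

Section 3 states the algorithm and proves sufficient descent, and Section 4 proves convergence. The algorithm is unchanged, so we refer to [4] for numerical experiments.

## 3. The Hybrid Conjugate Gradient Algorithm

**HHSFR method** [4]

*Step 1.* Choose $x_0\in\mathbb R^n$ and $\varepsilon\ge0$. Put $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $\|g_k\|\le\varepsilon$.

*Step 3.* Find $t_k>0$ such that $x_{k+1}=x_k+t_kd_k$ satisfies (2.3) and (2.4).

*Step 4.* If Powell's criterion

$$|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2 \tag{3.1}$$

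holds, restart by putting $\beta_k=0$. Otherwise put $\beta_k=\beta_k^{hyb}$.

*Step 5.* Put $d_{k+1}=-g_{k+1}+\beta_kd_k$, increase $k$ by one, and return to Step 2.

The next theorem rests on the sign of $\theta_k^{NT}$. Whenever the term $\beta_kd_k$ points uphill, the rule (2.2) keeps $\beta_k$ at or below $\beta_k^{HS}$. No analysis of the FR method is therefore needed.

**Theorem 3.1.** *For any $0<\delta<\sigma<1$, all parameters generated by the HHSFR method satisfy $\beta_k\ge0$, and all directions satisfy*

$$g_k^Td_k\le-0.4\|g_k\|^2. \tag{3.2}$$

**Proof.** Inequality (3.2) holds for $k=0$. Assume it for an index $k$ at which the method does not stop. Then $d_k^Ty_k>0$ by (2.5).

At a restart, $\beta_k=0$ and $d_{k+1}=-g_{k+1}$, so both claims hold. Otherwise (3.1) fails, and hence

$$0<g_{k+1}^Ty_k<1.2\|g_{k+1}\|^2. \tag{3.3}$$

Thus $\beta_k^{HS}$, $\beta_k^{FR}$ and their convex combination $\beta_k$ are positive. Put $p=g_{k+1}^Td_k$. Since

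$$g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2+\beta_kp, \tag{3.4}$$

it remains to show that $\beta_kp\le0.6\|g_{k+1}\|^2$, and we may assume $p>0$.

Then $\beta_k\le\beta_k^{HS}$. This is clear if $\beta_k^{FR}\le\beta_k^{HS}$, while if $\beta_k^{FR}>\beta_k^{HS}$, then (2.2) gives $\theta_k^{NT}<0$ and so $\theta_k=0$. Also $d_k^Ty_k=p-g_k^Td_k\ge2p$ by (2.4). Therefore

$$\beta_kp\le g_{k+1}^Ty_k\,\frac{p}{d_k^Ty_k}\le\frac12\,g_{k+1}^Ty_k<0.6\|g_{k+1}\|^2. \qquad\blacksquare$$

## 4. Convergence Analysis

Besides the continuous differentiability of $f$, we make one assumption.

(i) The level set $S=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded.

Then $S$ is compact, so $f$ is bounded below and $g$ is uniformly continuous on $S$. Write $D$ for the diameter of $S$, and put $\Gamma=\max_{x\in S}\|g(x)\|$.

The following statement contains [4, Theorem 4.1].

**Theorem 4.1.** *Let $f$ be continuously differentiable, let (i) hold, and let $0<\delta<\sigma<1$. Then the HHSFR method with $\varepsilon=0$ either reaches a point with $g_k=0$ or satisfies*

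$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** If not, the method runs forever and $\|g_k\|\ge r$ for some $r>0$ and all $k$. By (2.3) and (3.2),

$$f(x_k)-f(x_{k+1})\ge0.4\,\delta r^2t_k.$$

Hence the iterates stay in $S$, and $t_k\to0$ because $f$ is bounded below. By uniform continuity there is $\eta>0$ such that, for all $k$,

$$\|s_k\|<\eta\quad\Longrightarrow\quad\|y_k\|<r\min\{0.8,\,1-\sigma\}. \tag{4.1}$$

Choose $K\ge1$ so that

$$t_k\Gamma<\eta\quad\text{and}\quad t_k\Gamma D\le\eta^2/4\qquad\text{for all }k\ge K. \tag{4.2}$$

*All late steps are long.* Suppose that $\|s_k\|<\eta$ for some $k\ge K$. Then (4.1) gives

$$g_{k+1}^Tg_k=\|g_{k+1}\|^2-g_{k+1}^Ty_k>0.2\|g_{k+1}\|^2,$$

so the method restarts with $d_{k+1}=-g_{k+1}$. Consequently $\|s_{k+1}\|\le t_{k+1}\Gamma<\eta$. But (2.5) at the index $k+1$ and the Cauchy-Schwarz inequality give $\|y_{k+1}\|\ge(1-\sigma)\|g_{k+1}\|\ge(1-\sigma)r$, contrary to (4.1). Thus

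$$\|s_k\|\ge\eta\qquad\text{for all }k\ge K. \tag{4.3}$$

*The iterates leave $S$.* Put $z_k=x_k-x_K$, so that $\|z_k\|\le D$ and $z_{k+1}=z_k+s_k$. We claim that $z_k^Td_{k-1}\ge0$ for all $k\ge K$. This holds for $k=K$, since $z_K=0$. If it holds for $k$, then $\beta_{k-1}\ge0$ and (4.2) give

$$z_k^Ts_k=-t_kz_k^Tg_k+t_k\beta_{k-1}z_k^Td_{k-1}\ge-t_k\Gamma D\ge-\eta^2/4. \tag{4.4}$$

By (4.3) it follows that $t_kz_{k+1}^Td_k=z_k^Ts_k+\|s_k\|^2>0$, which completes the induction.

So (4.4) holds for every $k\ge K$, and

$$\|z_{k+1}\|^2=\|z_k\|^2+2z_k^Ts_k+\|s_k\|^2\ge\|z_k\|^2+\eta^2/2.$$

Hence $\|z_k\|\to\infty$, which contradicts $\|z_k\|\le D$. $\blacksquare$

The two remarks below are not needed for the theorem.

**Remark 4.1.** The proof of Theorem 4.1 does not use the formula for $\beta_k$. Under the same assumptions on $f$, it applies to every method (1.2)-(1.3) that satisfies (2.3) and (2.5), restarts whenever (3.1) holds, and has $\beta_k\ge0$ and $g_k^Td_k\le-c\|g_k\|^2$ for a fixed $c>0$.

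**Remark 4.2.** In the range $\sigma<5/11$ treated in [4], Theorem 4.1 remains true if (2.2) is replaced by arbitrary weights $\theta_k\in[0,1]$. Since $2.2\sigma<1$, by Remark 4.1 it suffices to prove that $\beta_k\ge0$ and

$$\big|g_k^Td_k+\|g_k\|^2\big|\le2.2\,\sigma\|g_k\|^2. \tag{4.5}$$

We combine the induction of [1] with the HS estimate of [4]. Inequality (4.5) is trivial for $k=0$ and after a restart. Suppose that it holds for $k$, that $g_k\ne0$, and that no restart follows. Then $0<-g_k^Td_k\le2\|g_k\|^2$, and both parameters in (1.4) are positive by (2.5) and (3.3). With $p=g_{k+1}^Td_k$, relations (2.4), (2.5) and (3.3) give

$$\beta_k^{HS}|p|\le\frac{1.2\,\sigma}{1-\sigma}\|g_{k+1}\|^2\le2.2\,\sigma\|g_{k+1}\|^2,\qquad \beta_k^{FR}|p|\le2\sigma\|g_{k+1}\|^2.$$

Taking the convex combination and using (3.4) yields (4.5) for $k+1$.

## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher-Reeves method with inexact line search, IMA J. Numer. Anal., 5 (1985), 121-124.

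[2] N. Andrei, Another hybrid conjugate gradient algorithm for unconstrained optimization, Numer. Algorithms, 47 (2008), 143-156.

[3] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, Y. Yuan, Convergence properties of nonlinear conjugate gradient methods, SIAM J. Optim., 10 (1999), 345-358.

[4] S. S. Djordjevic, New hybrid conjugate gradient method as a convex combination of HS and FR methods, Journal of Applied Mathematics and Computation, 2(9) (2018), 366-378.

[5] R. Fletcher, C. M. Reeves, Function minimization by conjugate gradients, Comput. J., 7 (1964), 149-154.

[6] J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim., 2 (1992), 21-42.

[7] W. W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim., 16 (2005), 170-192.

[8] W. W. Hager, H. Zhang, A survey of nonlinear conjugate gradient methods, Pacific J. Optim., 2 (2006), 35-58.

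[9] M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Research Nat. Bur. Standards, 49 (1952), 409-436.

[10] S. Kumar, P. Dagar, Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization, arXiv:2612.08675 (2026).

[11] J. Nocedal, S. J. Wright, Numerical Optimization, 2nd ed., Springer, 2006.

[12] M. J. D. Powell, Restart procedures for the conjugate gradient method, Math. Programming, 12 (1977), 241-254.

[13] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in Numerical Analysis, Lecture Notes in Mathematics 1066, Springer, 1984, 122-141.

[14] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, SIAM J. Numer. Anal., 20 (1983), 626-637.
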